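# Where Dependence Removal Keeps Its Guarantees: Gaussian Copulas and Gamma Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ultra-marginal feature importance (UMFI) scores a feature after removing its influence from the other features. Its axioms were verified for Gaussian data, in the hope that better preprocessing would carry them further. We determine how far they can be carried. Consider any lossless preprocessing that does not use the response and preserves order on two-feature datasets, applied to smooth, faithful features with a connected blood-relation graph. We prove that the elimination axiom alone forces a Gaussian copula unless this graph is the line graph of a tree. Every line graph of a tree carries a non-Gaussian solution, formed by ratios of independent gamma variables along the edges, on which UMFI satisfies all three axioms. When no two features have the same relatives, Gaussian copulas and these *gamma trees* are the only solutions. On such graphs, the result also classifies the copulas that satisfy the simplifying assumption on every vine, with no parametric or symmetry assumption.

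## 1 INTRODUCTION

Learning from observational data often requires separating one variable from the rest. Janssen et al. (2023) built a feature importance score on this operation. They replace the other features by a lossless representation that is independent of the feature of interest, and then measure what that feature adds to a prediction. The resulting score, UMFI, is meant to satisfy three axioms: elimination, invariance under redundancy and duplication, and blood relation.

Their main theorem establishes the axioms for Gaussian data. For other data they use optimal transport, and they point to new techniques from the fairness literature as a route to further improvement. This raises a basic question. Is Gaussianity a limitation of current preprocessing methods, or of dependence removal itself?

We show that the answer depends on the causal structure. Suppose that one feature has three mutually unrelated relatives, or that two unrelated features have two relatives in common. Then every method in a broad class violates the elimination axiom, unless the whole connected set of features has a Gaussian copula. Exactly one class of graphs escapes this conclusion: the line graphs of trees. On these we find a second, heavy-tailed family of distributions for which dependence removal is exact.

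Section 2 reduces the elimination axiom to a property of the feature distribution. Section 3 states and proves the classification, using four lemmas proved in the Supplement. Section 4 gives examples, and Section 5 discusses limitations.

### Related Work

The elimination axiom comes from Catav et al. (2021). Removing a variable by conditional quantiles, one feature at a time, was proposed by Feldman et al. (2015) and Johndrow and Lum (2019). It gives joint independence exactly when a conditional copula is constant. This is the *simplifying assumption* of vine copula models (Hobæk Haff et al., 2010; Kurz and Spanhel, 2022).

The closest classification is that of Stöber et al. (2013). They show that the Clayton family is the only simplified Archimedean family, and that the Gaussian and Student t are the only simplified normal scale mixtures. Nagler (2025) surveys this short list, together with an analogue for extremal Dirichlet models due to Kiriliouk et al. (2023). We assume no parametric class. A gamma tree on a star is the inverted Dirichlet distribution (Tiao and Guttman, 1965), whose copulas include the Clayton copula. We have not found the general tree in this literature.

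Our construction rests on the independence of the sum and ratio of gamma variables (see Lukacs, 1955). Independence properties on trees have been studied for prescribed transformations (Massam and Wesołowski, 2004; Gyotoku et al., 2026), whereas our transformations are unknown. Differentiating log-densities to obtain rigidity is a technique from the identifiability theory of additive noise models (Hoyer et al., 2009; Zhang and Hyvärinen, 2009).

## 2 AXIOMS AND DEPENDENCE REMOVAL

### 2.1 Background and Notation

Let $F=(X_1,\dots,X_p)$ have a density that is positive almost everywhere on a product of open intervals. Write $\Phi_{j|C}$ for the conditional distribution function of $X_j$ given $X_C$, and put
$$R_{j|i}=\Phi_{j|i}(X_j\mid X_i).$$
Up to monotone transformations, $(R_{j|i})_{j\ne i}$ is the output of pairwise optimal transport. A *recoding* is a continuous, strictly monotone transformation of one feature.

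We call $F$ *smooth* if all its subvectors have positive $C^\infty$ densities and all $\Phi_{j|C}$ are $C^\infty$. Its *relation graph* $H$ joins two features when they are dependent. Adjacent features are *twins* if they have the same other neighbours. The *line graph* of a tree has the edges of the tree as its vertices, joined when they share an endpoint.

We call $F$ *faithful* if, for every induced path $X-Z-W$ in $H$, the ends are dependent given $Z$. This is weaker than faithfulness to a causal graph, possibly with latent variables. Under that assumption, $H$ joins exactly the blood relatives, and the paths connecting $X$ and $W$ to $Z$ must collide at $Z$.

**Definition 1.** A *preprocessing scheme* assigns to each $F'\subseteq F$ and $X_i\in F'$ a measurable function $S_i^{F'}$ of $F'$, chosen without reference to the response, such that:

1. $S_i^{F'}\perp X_i$;
2. $F'$ is a function of $(X_i,S_i^{F'})$;
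3. if $F'=\{X_i,X_j\}$, then $S_i^{F'}$ is real-valued and strictly increasing in $X_j$.

The first two conditions say that the preprocessing is optimal, in the sense of Janssen et al. (2023), for every response. Regression residuals and pairwise or chained optimal transport satisfy the third. On three or more features, the form of the scheme is unrestricted.

As in their main theorem, predictive power is measured by mutual information. The UMFI score for a response $Y$ is then
$$U^{F'}(X_i)=I(Y;X_i\mid S_i^{F'})=I(X_i;Y,S_i^{F'}).\tag{1}$$

### 2.2 The Elimination Axiom

The elimination axiom requires $U^{F''}(X_i)\le U^{F'}(X_i)$ whenever $X_i\in F''\subseteq F'$.

**Definition 2.** $F$ is *removable* if $(R_{j|i})_{j\ne i}\perp X_i$ for every $i$.

Equivalently, the copula of the other features given $X_i=x_i$ does not depend on $x_i$. Removability passes to subvectors and is unaffected by recoding.

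**Theorem 2.1.** *Some preprocessing scheme satisfies the elimination axiom for every binary response if and only if $F$ is removable. In that case, pairwise optimal transport satisfies it for every response.*

*Proof.* If $F$ is removable, then $S_i^{F'}=(R_{j|i})_{X_j\in F',\,j\neq i}$ is a scheme, and the last expression in (1) increases with $F'$.

Conversely, write $S=S_i^F$ and $S_j=S_i^{\{X_i,X_j\}}$. By conditions 1 and 3, $R_{j|i}$ is the distribution function of $S_j$ evaluated at $S_j$. For the response $Y=\mathbf 1\{S\in B\}$ we have $U^F(X_i)=0$, so elimination and (1) give $X_i\perp(Y,S_j)$. Since $B$ is arbitrary, $X_i\perp(S,R_{j|i})$. Condition 2 now gives
$$R_{j|i}=\mathbb E[R_{j|i}\mid X_i,S]=\mathbb E[R_{j|i}\mid S].$$
All the $R_{j|i}$ are therefore functions of $S$, which is independent of $X_i$. ∎

This is consistent with Theorem C.2 of Janssen et al. (2023) on chained transport, whose proof treats the last feature in the chain.

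## 3 GAUSSIAN COPULAS AND GAMMA TREES

**Definition 3.** Place independent unit-scale gamma variables $G_v$, of arbitrary shapes, on the vertices of a finite tree. The *gamma tree* has one feature
$$X_{uv}=G_u/G_v$$
for each edge $uv$. We allow two variations. One leaf may carry the constant $1$. For any other leaf $u$, the feature $X_{uv}$ may be multiplied by an independent, possibly biased, random sign. A gamma tree using neither variation is *plain*.

**Theorem 3.1.** *Let $F$ be smooth, faithful and removable, and let $H$ be connected and not complete. Then, up to recoding, one of the following holds:*

*(a) $F$ is multivariate Gaussian;*

*(b) $H$ is the line graph of a tree, and keeping one feature from each class of twins leaves a gamma tree.*

*Conversely, Gaussian vectors and gamma trees are removable.*

The proof follows the motion of conditional quantiles. Define the *velocity* $v_{ij}$ and the vector field $V_i$ by
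$$v_{ij}(x_i,x_j)=-\frac{\partial_i\Phi_{j|i}}{\partial_j\Phi_{j|i}},\qquad V_i=\partial_i+\sum_{j\ne i}v_{ij}\,\partial_j .$$
Thus $v_{ij}\equiv0$ exactly when $X_i\perp X_j$. Every smooth removable vector has the following properties.

**(P1)** The trajectories of $V_i$ are the level sets of $(R_{j|i})_{j\ne i}$, so they extend over the whole range of $x_i$. A function annihilated by $V_i$ is independent of $X_i$. If $v_{ij}=\lambda(x_i)A(x_j)$ on an interval where $\lambda\ne0$, then the flow of $A$ exists for a fixed time from every point. Hence $A$ is *complete*: its flow exists for all times.

**(P2)** The flow of $V_i$ carries the law given $X_i=x_i$ to the law given $X_i=x_i'$, by an increasing map of each coordinate. Hence $V_i\Phi_{k|C}=0$ for $i\in C$. Also, two features that are independent given one value of $X_i$ are independent given every value.

**(P3)** The continuity equation for this flow relates the joint density $f$ to the marginal density $f_i$:
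$$V_i\log f+\sum_{j\ne i}\partial_jv_{ij}=(\log f_i)'.$$

Let $\sigma(z)=e^z/(1+e^z)$. All four lemmas concern features of a smooth, faithful, removable vector.

**Lemma 3.2 (Colliders).** *Let $X-Z-W$ be an induced path. After a smooth recoding of $Z$ onto $\mathbb R$,*
$$Z=a(X)+b(W)+N,\qquad N\perp(X,W),\qquad v_{XZ}=a',\qquad v_{WZ}=b',$$
*and the path has one of two types.*

*Gaussian type: $a$ and $b$ are diffeomorphisms onto $\mathbb R$, and $a(X)$, $b(W)$, $N$ are Gaussian.*

*Gamma type: there are $c,d\in\{0,1\}$, not both zero, and smooth functions $P,Q\ge0$ and $A,B$, with $AP'=P$ and $BQ'=Q$, such that*
$$a=\log(c+P),\quad b=-\log(d+Q),\quad v_{ZX}=\sigma(z)A(x),\quad v_{ZW}=-\sigma(-z)B(w),\tag{2}$$
$$\big(P(X),\,e^Z,\,Q(W)\big)\sim\big(G_0/G_1,\;G_2/G_1,\;G_3/G_2\big).\tag{3}$$
*The $G_j$ are independent unit-scale gamma variables, except that $G_0=1$ if $c=0$ and $G_3=1$ if $d=0$. Each of $P,Q$ is either a diffeomorphism onto $(0,\infty)$ or is folded. Folded means that it has one zero, maps each side of that zero diffeomorphically onto $(0,\infty)$, and the side is independent of the triple in (3).*

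Call an edge of $H$ *Gaussian* if its two features have a Gaussian copula.

**Lemma 3.3 (Triangles).** *If two Gaussian edges share a vertex, their three features have a Gaussian copula.*

**Lemma 3.4 (Common relatives).** *If $X-Z-W$ and $X-\tilde Z-W$ are distinct induced paths, both have Gaussian type.*

We record three consequences of Lemma 3.2.

First, neither edge of a gamma-type path is Gaussian. The requirement that $v_{XZ}$ not depend on $z$ determines the coordinate $z$ up to an affine map. For a Gaussian edge, the normal score is such a coordinate. But $\log(G_2/G_1)$ is not Gaussian.

Second, on a gamma-type path the further requirement $v_{ZX}\propto\sigma(z)$ determines $z$ completely from the pair $(X,Z)$. We call it the coordinate of $Z$ *facing* $X$. By (2), the coordinate facing $W$ is $-z$. The derivative $a'$ also determines $(c,P)$: if $c=1$ then $\inf a=0$, while if $c=0$ then $a$ is unbounded below and $e^{-a(X)}$ is gamma with unit scale.

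Third, suppose that each of two adjacent features $Z,\tilde Z$ is an end of a gamma-type path centred at the other. Use the coordinates $z,\tilde z$ facing each other, and apply (2) with $\tilde Z$ as $X$. The path centred at $\tilde Z$ shows that $A$ is constant and that $a'\propto\sigma(\tilde z)$. Thus $P\propto e^{\tilde z/A}$ and $P/(c+P)\propto\sigma(\tilde z)$, which forces
$$c=1,\qquad P=e^{\tilde z},\qquad v_{Z\tilde Z}=\sigma(z).\tag{4}$$

**Lemma 3.5 (Leaves).** *Let $Z,\tilde Z$ be as in (4). Suppose that $X$ is an end of a gamma-type path centred at each of them, and that $z$ and $\tilde z$ both face $X$. Then the two paths assign the same $(c,P)$ to $X$.*

*Proof of Theorem 3.1.* Since $H$ is connected and not complete, it has an induced path on three vertices.

**(i) One path of Gaussian type makes $F$ Gaussian.** Let $M$ be the set of features reachable from this path along Gaussian edges. Suppose that some $t\notin M$ is adjacent to some $m\in M$. If $mm'$ is a Gaussian edge, then $t$ is adjacent to $m'$. Otherwise $t-m-m'$ would have Gaussian type, putting $t$ in $M$. So $t$ is adjacent to all of $M$, including both ends of the original path. Lemma 3.4 then puts $t$ in $M$, a contradiction. Hence $M$ contains every feature.

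If some edge is not Gaussian, choose one, $ij$, whose ends are joined by a Gaussian path that is as short as possible. Let $k$ follow $i$ on this path. By minimality, $kj$ is a Gaussian edge or a non-edge. In the first case Lemma 3.3 makes $ij$ Gaussian. In the second, $k-i-j$ has Gaussian type, with the same result. So every edge is Gaussian.

Give the features standard normal margins and let $\Sigma$ be their covariance matrix, which is invertible because $F$ has a density. Then $v_{ij}=\Sigma_{ij}$, and (P3) reads $\Sigma\nabla\log f=-x$. This proves (a).

**(ii) Otherwise $H$ is the line graph of a tree.** Assume from now on that every induced three-vertex path has gamma type. By Lemma 3.4, two non-adjacent features have at most one common neighbour.

No feature has three mutually non-adjacent neighbours. If it did, each two of the coordinates facing them would be negatives of one another, which is impossible.

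There is no induced cycle $Z_1,\dots,Z_m$ with $m\ge4$. To see this, let $z_i$ face $Z_{i-1}$, with cyclic indices. By (4),
$$V_iz_{i-1}=-\sigma(z_i),\qquad V_iz_i=1,\qquad V_iz_{i+1}=-\sigma(-z_i).\tag{5}$$
So every $V_i$ annihilates $\sum_jz_j$. By (P1), this sum is independent of each of its terms. The terms have finite variances, so the sum has variance zero. This contradicts the existence of a density.

Every cycle of $H$ now spans a clique, by induction on its length. Indeed, a chord splits a longer cycle into two cliques, and any two non-adjacent vertices would have both ends of the chord as common neighbours. So the blocks of $H$ are cliques, and each vertex lies in at most two blocks. A connected graph with these properties is the line graph of a tree $T$ (Harary, 1969, Theorem 8.5).

**(iii) Identifying the distribution.** Twins correspond to leaf edges at a common vertex of $T$. After deleting twins, each vertex has at most one leaf edge. Call the remaining edges *inner*.

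An inner edge $e=uv$ is the centre of an induced path from any other edge at $u$ to any other edge at $v$. So one coordinate $z_{e,v}$ faces all its neighbours at $v$, and $z_{e,u}=-z_{e,v}$. By (3), $\exp z_{e,v}$ is a ratio of gamma variables. By (3) and (4), the shape of its denominator is the same for all inner edges at $v$. Assign this shape to $v$.

By Lemma 3.5, each leaf edge has a well-defined $(c,P)$. Assign to its leaf the law of $G_0$ in (3). Recode the feature as $P$, or as $\pm P$ according to the side if $P$ is folded.

At most one leaf edge has $c=0$. Suppose that two do, with functions $P$ and $\tilde P$. Let $z_1,\dots,z_m$ be the inner edges between them, each facing its predecessor. By (2) and (5), the sum
$$-\log P+z_1+\dots+z_m+\log\tilde P$$
is annihilated by the vector field of every feature appearing in it. It therefore has variance zero, which is again impossible.

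We have now specified a gamma tree $F^*$. Every adjacent pair of features includes an inner edge, so (3) shows that $F$ and $F^*$ have the same bivariate laws. They therefore have the same fields $V_i$. By part (iv), $F^*$ is removable. On each region where the random signs are fixed, (P3) gives $V_i\log(f/f^*)=0$ for all $i$.

These fields are linearly independent there. Without a constant leaf, use the proportions $G_v/\sum_uG_u$ as coordinates. The field $V_{uv}$ moves mass between $u$ and $v$, and these directions are independent because $T$ is a tree. With a constant leaf attached at $v$, use the other $G_u$ as coordinates. Its edge changes only $G_v$, and the other edges act as before.

Thus $f/f^*$ is constant on each sign region. The leaf features of $F$ are pairwise independent, so removability makes them jointly independent. Each sign region therefore has the same probability under both laws, and $f=f^*$. This proves (b).

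**(iv) The converse.** The Gaussian case is classical. In a gamma tree, contract an edge $uv$ and give the merged vertex the variable $G_u+G_v$. If one end carries the constant, give the merged vertex the constant instead. The features of the contracted tree are jointly independent of $X_{uv}$, since a ratio of independent unit-scale gamma variables is independent of their sum. Given $X_{uv}$, every other feature is a known positive multiple of its counterpart in the contracted tree. The conditional copula is therefore constant. ∎

**Corollary 3.6.** *Let $H$ be connected, with at least two vertices.*

*(i) $H$ is the relation graph of a smooth, faithful, removable vector with a non-Gaussian copula if and only if $H$ is the line graph of a tree.*

*(ii) If $H$ has no twins, the following are equivalent for a smooth, faithful $F$ with relation graph $H$:*

- *some preprocessing scheme satisfies the elimination axiom for all responses;*
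- *for every $C$, the copula of the other features given $X_C=x_C$ does not depend on $x_C$;*
- *up to recoding, $F$ is Gaussian or a gamma tree.*

*Proof.* The contraction in part (iv) can be repeated, so all conditional copulas of a gamma tree are constant. For a plain gamma tree, it also expresses each $\Phi_{j|C}$ as a smoothly rescaled beta prime distribution function, which gives smoothness. Adjacent edges are dependent, and contracting the middle of an induced path makes its ends adjacent, which gives faithfulness. Adjacent pairs are not Gaussian, by the argument after Lemma 3.4. A complete graph is the line graph of a star, and has twins. The remaining claims follow from Theorems 2.1 and 3.1. ∎

The second condition in (ii) is the simplifying assumption on every vine.

**Corollary 3.7.** *Suppose that $(F,Y)$ is a gamma tree, with the $G_v$ as latent causes. Then UMFI with pairwise optimal transport satisfies all three axioms of Janssen et al. (2023).*

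*Proof.* Elimination follows from Theorem 2.1. Redundancy invariance and duplication symmetry hold as in their proof, by reusing the same preprocessing. The blood relation axiom requires $U^F(X_i)>0$ exactly when the edges of $X_i$ and $Y$ meet. If they meet, (1) gives $U^F(X_i)\ge I(X_i;Y)>0$. Otherwise $Y\perp X_i$, and removability of $(F,Y)$ gives $X_i\perp(Y,S_i^F)$. ∎

## 4 EXAMPLES

### 4.1 Three Unrelated Causes

Let $X_4=X_1+X_2+X_3+\epsilon$, with independent standard normal causes and logistic noise. The relation graph is a star with three leaves, which is not a line graph. The copula is not Gaussian: since $v_{14}=1$, a Gaussian copula would make $X_4$ itself Gaussian. By Theorems 2.1 and 3.1, every preprocessing scheme has a binary response for which deleting features strictly increases a score.

### 4.2 Scores in the Two Families

Suppose that $(F,Y)$ is Gaussian. Let $\rho_i$ be the correlation of $X_i$ with $Y$, and let $R^2$ be the coefficient of determination of the full model. The preprocessed features explain the fraction $R^2-\rho_i^2$ of the variance, so
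$$U^F(X_i)=\tfrac12\log\Big(1+\frac{\rho_i^2}{1-R^2}\Big).$$
Here UMFI ranks features by absolute marginal correlation.

In a plain gamma tree, let $Y=\log(G_w/G_v)$ and $X_i=G_u/G_v$. Deleting the response edge splits the tree in two. Let $N$ be the log-ratio of the gamma totals on the sides of $w$ and $v$, and let $B=G_v/(G_u+G_v)$. Then $N$, $B$ and $S_i^F$ are independent, and $Y$ equals $N-\log B$ plus a function of $S_i^F$. With $h$ denoting differential entropy,
$$U^F(X_i)=h(N-\log B)-h(N).$$

### 4.3 The Role of the Assumptions

Order preservation cannot be dropped. For any graph $H$ and small $\varepsilon>0$, the density
$$1+\varepsilon\sum_{ij\in H}\cos2\pi(x_i-x_j)$$
on the unit cube is smooth and faithful, with relation graph $H$. The preprocessings $(X_j-X_i \bmod 1)_{j\ne i}$ are lossless, independent of $X_i$, and nested, so they satisfy elimination.

Faithfulness cannot be dropped either. Consider the density
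$$\prod_{ij\in H}\big(1+g_{ij}(x_i)g_{ji}(x_j)\big)$$
on the unit cube. Take each $g_{ij}$ smooth and nonzero, with mean zero and $|g_{ij}|<1$, and for fixed $i$ let their supports lie in disjoint intervals. Conditioning on $X_i$ changes the law of the other features by an increasing map of at most one coordinate. This vector is removable for every $H$.

## 5 CONCLUSION

For the schemes of Definition 1, the Gaussian assumption behind UMFI is unavoidable on every connected blood-relation graph other than the line graph of a tree. On those graphs, gamma trees extend all three axioms to non-Gaussian data. Without twins, there are no further solutions.

The result has three limitations. First, we do not classify the dependence among twins. In particular, we do not list all solutions on complete relation graphs, where the Student t copulas lie. Second, we assume smooth positive densities and a preprocessing chosen without the response. Third, the theorem concerns exact guarantees and does not bound the size of a violation. A stability version would indicate when pairwise transport is adequate in practice.

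# Supplement

## A Colliders

We prove Lemma 3.2.

### A.1 The additive form

Write $\alpha=v_{XZ}$ and $\beta=v_{WZ}$. Since $X\perp W$, we have $V_X=\partial_x+\alpha\partial_z$ and $V_W=\partial_w+\beta\partial_z$. Both annihilate $\Phi_{Z|XW}$, so their bracket $(\alpha\beta_z-\beta\alpha_z)\partial_z$ does too. Hence $\alpha\beta_z=\beta\alpha_z$.

If $\alpha(\cdot,z_0)\equiv0$, then (P3) for $V_X$ shows that $\partial_x\log f(x,w,z_0)$ does not depend on $w$. So $X\perp W$ given $Z=z_0$, contrary to faithfulness and (P2). The same applies to $\beta$.

Thus, near each $z$, some $\alpha(x_0,\cdot)$ and some $\beta(w_0,\cdot)$ have no zeros. The bracket identity makes every $\alpha(x,\cdot)$ and $\beta(w,\cdot)$ a constant multiple of them. Patching along the interval gives
$$\alpha=a'(x)e(z),\qquad\beta=b'(w)e(z),$$
with $a,b$ nonconstant and $e$ nowhere zero. By (P1), $e$ is complete, so we may recode $Z$ onto $\mathbb R$ to make $e=1$.

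Now $\Phi_{Z|XW}$ depends only on $n=z-a(x)-b(w)$. So $N$ is independent of $(X,W)$, with a smooth density $e^{\ell}$ on $\mathbb R$. Since $\partial_x\partial_w\log f=a'b'\ell''(n)$, faithfulness and (P2) give
$$\text{for every }z,\quad a'(x)\,b'(w)\,\ell''(n)\ne0\quad\text{for some }x,w.\tag{6}$$

### A.2 Separating the remaining velocities

The function $\Phi_{W|XZ}$ depends only on $z-a(x)$ and $w$, and $V_Z$ annihilates it. This and the corresponding fact for $\Phi_{X|WZ}$ give smooth functions $k,\tilde k$ with
$$v_{ZW}=(1-a'v_{ZX})\,k(z-a(x),w),\qquad v_{ZX}=(1-b'v_{ZW})\,\tilde k(z-b(w),x).\tag{7}$$

Let $O_W=\{z:v_{ZW}(z,\cdot)\not\equiv0\}$, and define $O_X$ likewise. Both sets are open and nonempty. For $z\in O_W$, the factor $1-a'v_{ZX}$ never vanishes, and $k(u,\cdot)$ is a nonzero multiple of $v_{ZW}(z,\cdot)$ for all $u$ in the interval $z-\operatorname{range}(a)$. These intervals overlap for nearby $z$. So $v_{ZW}$ is a function of $z$ times a function of $w$ on each component of $O_W$. The analogous statement holds on $O_X$.

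The two sets meet. Otherwise, on a component of $O_X$, (7) gives $v_{ZX}(z,\cdot)=\tilde k(z-b(w),\cdot)$ for every $w$. Then $v_{ZX}$ is constant in $z$ there, so the component has no finite endpoint. This would leave $O_W$ empty.

Fix a component $J$ of $O_X\cap O_W$. On $J$,
$$v_{ZX}=\lambda(z)A(x),\qquad v_{ZW}=\mu(z)B(w),$$
where $\lambda,\mu$ have no zeros and $A,B$ are complete. By continuity,
$$\text{at a finite endpoint of }J,\quad\lambda\to0\ \text{ or }\ \mu\to0.\tag{8}$$

Put $\varphi=Aa'$, $\psi=Bb'$, and $E=V_Zn=1-\lambda\varphi-\mu\psi$. Property (P3) for $V_Z$ becomes
$$\ell'(n)E+\lambda s(x)+\mu t(w)=(\log f_Z)'(z),\qquad s=\frac{(Af_X)'}{f_X},\quad t=\frac{(Bf_W)'}{f_W}.\tag{9}$$

Neither $\varphi$ nor $\psi$ is identically zero. For example, if $\psi\equiv0$, then $B$ and $t$ vanish on the open set $\{b'\ne0\}$. Differentiating (9) in $w$ there gives $\ell''(n)(1-\lambda\varphi)=0$. Since $1-\lambda\varphi\neq0$, this contradicts (6).

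By (7), $(1-\lambda\varphi)/\mu$ is a function of $z-a(x)$, and $(1-\mu\psi)/\lambda$ is a function of $z-b(w)$. Apply $V_X$ to the first and $V_W$ to the second. With $r=\lambda/\mu$, we obtain
$$\varphi'=a'(\gamma-\theta\varphi),\qquad\psi'=b'(\delta+\theta\psi),\qquad\gamma\lambda-\delta\mu=\theta,\tag{10}$$
where $\theta=r'/r$, $\gamma=(1/\mu)'/r$ and $\delta=r(1/\lambda)'$. The last identity in (10) follows from these definitions.

### A.3 The Gaussian case

Suppose that $\varphi$ and $\psi$ are constant, and hence nonzero. Then $a$ and $b$ change at constant nonzero rates along complete flows, so they are diffeomorphisms onto $\mathbb R$. Use them as the coordinates $x,w$. Differentiating (9) in $x$ gives
$$\lambda(z)\,\varphi\,(\log f_X)''(x)=\ell''(z-x-w)\,E(z).$$
A log-density on $\mathbb R$ cannot be affine, so $E(z)\ne0$. Varying $w$ shows that $\ell''$ is constant, and then $(\log f_X)''$ is constant. The same holds for $f_W$. This is the Gaussian type.

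### A.4 The gamma case

By symmetry, we may now assume that $\varphi$ is nonconstant. Evaluate the first identity in (10) at two points where $\varphi'\neq0$ and $\varphi$ takes different values. This shows that $\theta$ and $\gamma$ are constant on $J$. The second identity, at a point where $b'\ne0$, shows that $\delta$ is constant. Applying $\partial_x\partial_w$ to (9) gives, wherever $a'b'\ne0$,
$$\ell'''(n)E+\ell''(n)\big[\lambda(\gamma-\theta\varphi)+\mu(\delta+\theta\psi)\big]=0.\tag{11}$$

*Excluding $\theta=0$.* In this case $\gamma\lambda=\delta\mu\ne0$, and $\varphi-\gamma a$ and $\psi-\delta b$ are constant. So $E=\gamma\lambda\,(n-n_0(z))$, where $n_0(z)=z-1/(\gamma\lambda)+\text{const}$. Equation (11) becomes
$$\ell'''(n)(n-n_0(z))+2\ell''(n)=0.$$
A value of $n$ supplied by (6) is also attained, with $a'b'\neq0$, for all nearby $z$. Hence $n_0$ is constant on $J$, and $\gamma\lambda=\delta\mu=1/(z-\text{const})$. The pole forces $J$ to have a finite endpoint, where (8) fails.

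*Solving for the velocities.* Since $\theta\ne0$, we may multiply $z,a,b$ by $\theta$, which makes $\theta=1$. Then $r=r_0e^z$ and $\mu=1/(\gamma r_0e^z-\delta)$. By (8), $J=\mathbb R$. Integrating (10) gives $\gamma-\varphi=ce^{-a}$ and $\delta+\psi=de^b$, for constants $c\ne0$ and $d$. Equivalently,
$$A(e^a)'=\gamma e^a-c,\qquad B(e^{-b})'=\delta e^{-b}-d.$$

A positive function cannot change at a constant nonzero rate along a complete flow. So $\gamma\ne0$. Likewise $\delta\ne0$, since otherwise $d=0$ and $\psi\equiv0$. Rescale $A,B$ so that $\gamma=\delta=1$. Since $\mu$ has no pole, $r_0<0$, and a shift of $z$ gives $\lambda=\sigma(z)$ and $\mu=-\sigma(-z)$.

Put $P=e^a-c$ and $Q=e^{-b}-d$. Then $AP'=P$ and $BQ'=Q$, so the flows multiply $P$ and $Q$ by arbitrary positive factors. Positivity of $e^a$ and $e^{-b}$ forces $P,Q,c,d\ge0$. Shifting $a$ and $b$ makes $c=1$ and $d\in\{0,1\}$. This proves (2), and (2) gives
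$$E=\sigma(-z)\,e^b\,(ce^n+d).\tag{12}$$

*Solving for the densities.* Equation (11) now reads $\ell'''(n)(e^n+d)+\ell''(n)(e^n-d)=0$ on all of $\mathbb R$. Its general solution is
$$\ell'(n)=\frac{m_2-m_1e^n}{e^n+d}.\tag{13}$$
Substitution in (9) gives
$$\sigma(z)\big[s-m_1e^{-a}\big]+\sigma(-z)\big[m_2e^b-t\big]=(\log f_Z)'(z).$$
Both brackets must be constant, so
$$s=\frac{m_1}{1+P}-k_1,\qquad t=\frac{m_2}{d+Q}-k_2.$$

Each component of $\{P>0\}$ is an orbit of $A$, which $\log P$ maps diffeomorphically onto $\mathbb R$. On it, $s$ is the derivative of the log-density of $\log P(X)$. Hence, on each component, $P(X)\sim G_0/G_1$ with shapes $m_1-k_1$ and $k_1$. Both shapes are positive by integrability.

The set $\{P=0\}$ is invariant under the flow, and $s=m_1-k_1>0$ on it. Flowing for time one multiplies its probability by $e^{m_1-k_1}$, so that probability is zero. Each component of $\{P>0\}$ reaches an end of the range of $X$, because $P$ is unbounded on it. So $P$ is a diffeomorphism or has a single zero, and the side of that zero is independent of $P(X)$.

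If $d=1$, the same argument gives $Q(W)\sim G_3/G_2$ with shapes $m_2-k_2$ and $k_2$. If $d=0$, integrability gives $m_2>0$, and we shift $b$ to make $m_2=1$. Then $Q(W)\sim1/G_2$, and we put $G_3=1$. In both cases, (13) says that
$$e^N\sim(dG_2+G_3)/(G_0+G_1).$$
These three ratios are independent, as are $P(X)$, $Q(W)$ and $N$. Since $e^Z=e^N(1+P)/(d+Q)$, we obtain (3) and the claim about folding. ∎

## B Triangles

We prove Lemma 3.3. Recode the three features as $X$, $X_1=X+N_1$ and $X_2=X+N_2$. Here $X$ is standard normal and $N_j\sim\mathcal N(0,s_j)$. Removability gives $(N_1,N_2)\perp X$. Let $\Delta=N_2-N_1$, and let $k(n,\delta)$ be the velocity of $\Delta$ given $N_1$.

The function $\Phi_{X_2|XX_1}$ depends only on $x_1-x$ and $x_2-x_1$. Applying $V_{X_1}$, with $v_{X_1X}=1/(1+s_1)$, gives
$$v_{X_1X_2}(x_1,x_2)-1=\frac{s_1}{1+s_1}\,k(x_1-x,\;x_2-x_1).$$
The left side does not depend on $x$, so $k=k(\delta)$. Likewise, the velocity of $\Delta$ given $N_2$ is a function $\tilde k(\delta)$.

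Let $L(n,\delta)$ be the log-density of $(N_1,\Delta)$. The two continuity equations are
$$(\partial_n+k\partial_\delta)L+k'=-\frac n{s_1},\qquad\big((1-\tilde k)\partial_n+\tilde k\partial_\delta\big)L+\tilde k'=-\frac{n+\delta}{s_2}.\tag{14}$$

Suppose that the two vector fields were parallel for $\delta$ in an interval. Subtracting $1-\tilde k$ times the first equation from the second, and comparing coefficients of $n$, would give $1-\tilde k=s_1/s_2$. Then $\tilde k$ and $k$ would be constant, leaving the identity $\delta=0$. So the fields are independent on a dense set.

Differentiating (14) twice in $n$ shows that both fields annihilate $L_{nn}$. Hence $L_{nn}=-1/s$ for a constant $s>0$. It follows that
$$N_1=m(\Delta)+R,\qquad N_2=m(\Delta)+\Delta+R,$$
with $R\sim\mathcal N(0,s)$ independent of $\Delta$. Dividing characteristic functions shows that $m(\Delta)$ and $m(\Delta)+\Delta$ are Gaussian, with variances $s_1-s$ and $s_2-s$.

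Differentiating (14) once in $n$ gives
$$km'=1-s/s_1,\qquad \tilde k(1+m')=1-s/s_2.$$
So each of $m(\delta)$ and $m(\delta)+\delta$ is constant or strictly monotone. Each is therefore affine in the normal score of $\Delta$, and so is their difference $\delta$. Thus $(N_1,N_2)$ is jointly Gaussian. ∎

## C Common relatives

We prove Lemma 3.4. Suppose that the path through $Z$ has gamma type. Exchanging $X$ and $W$ if necessary, assume $c=1$. Write $\tilde Z=\tilde a(X)+\tilde b(W)+\tilde N$ as in Lemma 3.2.

Call a tail of a distribution *thin* if it has all exponential moments. Gaussian tails and the upper tail of $\log G$, for a gamma variable $G$, are thin. The upper tail of $G$, the lower tail of $\log G$, and both tails of $\log(G_0/G_1)$ are not.

### C.1 The velocity between the noises

In the coordinates $(x,w,n,\tilde n)$, we have $V_X=\partial_x$ and $V_W=\partial_w$. By (P2), $\Phi_{\tilde Z|XWZ}$ depends only on $(n,\tilde n)$. It is therefore the conditional distribution function of $\tilde N$ given $N$. Let $k(n,\tilde n)$ be its velocity. Applying $V_Z$ gives $V_Z\tilde n=kE$. By (12), this is
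$$D(z,\tilde z)-e^zA\tilde a'+B\tilde b'=e^b\kappa(n,\tilde n),\qquad D=\frac{v_{Z\tilde Z}}{\sigma(-z)},\quad\kappa=(e^n+d)k.\tag{15}$$

The function $h=\partial_{\tilde z}D=e^b\partial_{\tilde n}\kappa$ satisfies $V_Xh=0$ and $V_Wh=b'h$. At a fixed point with $a'b'\ne0$, these equations read
$$h_z+\rho h_{\tilde z}=0,\qquad h_z+\rho'h_{\tilde z}=h,$$
for constants $\rho,\rho'$. So either $h\equiv0$, or $h$ is a nonzero multiple of $e^{\tau(\tilde z-\rho z)}$ with $\tau\ne0$.

In the second case, $v_{Z\tilde Z}=g_0(z)+g_1(z)e^{\tau\tilde z}$, with $g_1$ nowhere zero. Along trajectories, $u=e^{-\tau\tilde z}$ solves $u'=-\tau g_0u-\tau g_1$. Some positive solution reaches zero at a finite $z$, contradicting (P1). Hence $h\equiv0$, so $D=D(z)$ and $\kappa=\kappa(n)$.

Apply $\partial_z(\partial_z-1)$ to (15) to get $D''-D'=e^b(\kappa''-\kappa')$. Varying $x$ shows that $\kappa''-\kappa'$ is constant, and varying $w$ shows that it is zero. So $\kappa=C_1e^n+C_2$. Separating variables in (15) gives
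$$k=\frac{C_1e^n+C_2}{e^n+d},\qquad A\tilde a'=\text{const}-\frac{C_1}{1+P},\qquad B\tilde b'=\text{const}+\frac{C_2}{d+Q}.\tag{16}$$

### C.2 The signs of the constants

On each component of $\{P>0\}$, (16) gives
$$\tilde a=C_0\log P+C_1\log(1+P)+\text{const},$$
with $(C_0,C_1)\neq(0,0)$ because $\tilde a$ is nonconstant. So $\tilde a(X)$ is unbounded, and none of its unbounded tails is thin. This excludes the Gaussian type for $\tilde Z$. It also excludes $\tilde c=0$, for which $-\tilde a(X)$ is the logarithm of a gamma variable.

Hence $\tilde Z$ has gamma type with $\tilde c=1$, and $\tilde a\ge0$. Letting $P$ tend to $0$ and to $\infty$ gives $C_0\le0\le C_0+C_1$, so $C_1>0$.

We may now exchange $Z$ and $\tilde Z$. The velocity $\tilde k$ of $N$ given $\tilde N$ has the form in (16), with constants $\tilde C_1>0$ and $\tilde C_2$. If $d=1$ or $\tilde d=1$, the same argument applied to $W$ gives $d=\tilde d=1$ and $C_2,\tilde C_2>0$.

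If $d=\tilde d=0$, write $G=1/Q(W)$. Then (16) gives $\tilde b(W)=C\log G-C_2G+\text{const}$. Since $\tilde b(W)$ is the logarithm of a gamma variable, its upper tail is unbounded and thin. If $C_2\ne0$, it could tend to $+\infty$ only like a positive multiple of $G$ or of $-\log G$, and neither tail is thin. So $C_2=0$, and likewise $\tilde C_2=0$.

### C.3 The contradiction

Choose $g,\tilde g$ with $g'=k$ and $\tilde g'=\tilde k$. Each velocity depends only on the conditioning variable, so
$$\tilde N=g(N)+\epsilon,\qquad N=\tilde g(\tilde N)+\tilde\epsilon,\qquad\epsilon\perp N,\quad\tilde\epsilon\perp\tilde N.$$
Let $\eta,\tilde\eta$ be the log-densities of $\epsilon,\tilde\epsilon$. Then
$$\ell(n)+\eta(\tilde n-g(n))=\tilde\ell(\tilde n)+\tilde\eta(n-\tilde g(\tilde n)).$$
Differentiating in each variable and eliminating $\tilde\eta'$ gives
$$\big(1-k(n)\tilde k(\tilde n)\big)\,\eta'(\tilde n-g(n))=\tilde\ell'(\tilde n)-\tilde k(\tilde n)\,\ell'(n).\tag{17}$$

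Let $n\to+\infty$ with $\tilde n-g(n)$ fixed. Since $C_1>0$, also $\tilde n\to+\infty$. By (13), the right side has a limit that does not depend on the fixed value. As $\eta'$ is nonconstant, $C_1\tilde C_1=1$ and that limit is zero. If $d=0$, this already gives $k\tilde k\equiv1$.

If $d=1$, the same argument at $-\infty$ gives $C_2\tilde C_2=1$ and another zero limit. Both $1-k\tilde k$ and the right side of (17) are linear combinations of the four products $\sigma(\pm n)\sigma(\pm\tilde n)$. The two limits remove the products with equal signs. The remaining two have ratio $e^{n-\tilde n}$.

Suppose that $k\tilde k\not\equiv1$. Then $\eta'(\tilde n-g(n))$ is a function of $n-\tilde n$. Applying $\partial_n+\partial_{\tilde n}$ gives $(1-k(n))\,\eta''(\tilde n-g(n))=0$, so $k\equiv1$. But then $C_1=C_2=1$, and hence $\tilde k\equiv1$, a contradiction.

In all cases, therefore, $k$ and $\tilde k$ are constants with product one. This gives
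$$\operatorname{Var}\tilde N>k^2\operatorname{Var}N>k^2\tilde k^2\operatorname{Var}\tilde N=\operatorname{Var}\tilde N,$$
which is impossible. ∎

## D Leaves

We prove Lemma 3.5. Let $a=\log(c+P)$ and $\tilde a=\log(\tilde c+\tilde P)$ come from the two paths. Since $a'$ determines $(c,P)$, it suffices to show that $\chi=\tilde a-a$ is constant.

On a component of $\{P>0\}$, use the coordinate $q=\log P$, and denote $\partial_q$ by a dot. By (2) and (4),
$$V_X=\partial_q+\dot a\,\partial_z+\dot{\tilde a}\,\partial_{\tilde z},\qquad V_Z=\sigma(z)\partial_q+\partial_z+\sigma(z)\partial_{\tilde z}.$$
These fields and their bracket annihilate $\Phi_{\tilde Z|XZ}$, so their determinant vanishes. Using $\sigma'=\sigma(1-\sigma)$ and $\ddot a=\dot a(1-\dot a)$, we find
$$0=\det\begin{pmatrix}1&\dot a&\dot{\tilde a}\\ \sigma&1&\sigma\\ \dot a\sigma'&-\sigma\ddot a&\dot a\sigma'-\sigma\ddot{\tilde a}\end{pmatrix}=-\sigma(1-\dot a\sigma)(\ddot\chi+\dot a\dot\chi).$$
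Since $0<\dot a\le1$, it follows that $\dot\chi=\kappa/(c+P)$ for a constant $\kappa$. Up to an additive constant,
$$\chi=\kappa\log\frac P{1+P}\quad\text{if }c=1,\qquad\chi=-\frac\kappa P\quad\text{if }c=0.$$
The symmetric formulas express $-\chi$ in terms of $\tilde P$.

Suppose that $\chi$ is nonconstant. Then, on some component, $\chi$ diverges as $P\to0$ and stays bounded as $P\to\infty$. The same holds for $\tilde P$. So neither function is folded, and both tend to zero at the same end of the range of $X$.

Exchanging $Z$ and $\tilde Z$ if necessary, assume that $\chi\to-\infty$ at this end. There $a$ is bounded above, so the displayed formulas show that $\tilde a(X)$ has an unbounded lower tail that is not thin. But $\tilde a\ge0$ if $\tilde c=1$, and its lower tail is thin if $\tilde c=0$. This contradiction shows that $\chi$ is constant. ∎
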